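\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\ra}{\rightarrow}
\newcommand{\imp}{\Rightarrow}
\newcommand{\red}{\rightsquigarrow}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\lo}[1]{\lfloor #1\rfloor}
\newcommand{\hi}[1]{\lceil #1\rceil}
\newcommand{\val}[1]{[\![#1]\!]}

\begin{document}
\title{Cut elimination as a confluence property}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Dowek proved that asymmetric deduction modulo a term rewrite system has the
cut elimination property exactly when this system is confluent, and observed
that this fails when atomic propositions are rewritten. We recover the
equivalence for all rewrite systems, in classical and in intuitionistic logic:
cut elimination holds if and only if the system, extended with the rule
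$(A \imp A) \ra \top$, is confluent modulo a fixed finite list of schematic
laws. We then prove that cut elimination is preserved by unions of systems with
disjoint symbols, which extends Toyama's theorem to proposition rules. For this
second result, the systems are taken in a common language with an unused unary
predicate symbol, and term rules must not introduce variables.
\end{abstract}

In deduction modulo \cite{DHK}, a theory is given by rewrite rules that act on
terms and on atomic propositions. When they act on terms only, Dowek
\cite{Dowek} has shown that cut elimination, for the asymmetric form of the
classical sequent calculus, is the same property as confluence. With rules on
propositions the two properties separate. Crabb\'e's rule
$A \ra B \wedge \neg A$ is confluent and lacks cut elimination, while the
system $A \ra B \wedge C$, $A \ra C \wedge B$ has cut elimination and is not
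confluent.

For such rules, several sufficient conditions for cut elimination are known.
They add to confluence a positivity condition, an ordering condition or the
existence of suitable models \cite{DW,Hermant,DH,AH}. Burel and Kirchner
\cite{BK} have shown that cut elimination is undecidable, and that it can be
restored by an abstract completion procedure based on an ordering of proofs.
Burel \cite{Burel} restores it by saturating a set of clauses. These works
pursue the analogy with confluence, but they do not identify cut elimination
with the confluence of a rewrite relation.

We give such an identification, with no hypothesis on the rewrite system. We
split logic in two parts. The laws that never compare a positive occurrence
with a negative one, such as distributivity, are used as equations. What
remains is the identity axiom, which we orient as the rule
$(A \imp A) \ra \top$. Adding both parts to a rewrite system gives a relation
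that we call \emph{logical reduction}, and we prove that
\begin{itemize}
\item two propositions are convertible for this relation if and only if each
can be proved from the other,
\item they have a common reduct if and only if each can be proved from the
other without cuts,
\item hence cut elimination is equivalent to the confluence of logical
reduction (proposition \ref{main}).
\end{itemize}
The work lies in the second point: two unrelated cut free proofs, of
$A \vdash B$ and of $B \vdash A$, must be turned into a single proposition. We
obtain it by interpolation, starting from the sequent
$A \vee B \vdash A \wedge B$.

In the last two sections, the language has an unused unary predicate symbol.
We first check that, for term rewrite systems, our condition is ordinary
confluence, so that Dowek's theorem is a special case. We then extend his
theorem in a second direction, for term rules that introduce no variables. If
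$\cS$ is any system with cut elimination and $\cT$ is a term rewrite system on
other function symbols, then $\cS \cup \cT$ has cut elimination if and only if
$\cT$ is confluent (proposition \ref{relative}). From this we deduce that cut
elimination is modular. The closest earlier results we know of are Toyama's
theorem for term rules \cite{Toyama}, which we use, and Hermant's combination
of an ordered system with a positive one \cite{Hermant}.

Several tools are borrowed. Giving a proposition different values on the two
sides of a sequent goes back to Sch\"utte and Girard \cite{Schutte,Girard}, and
the algebra of section \ref{secalg} follows Okada \cite{Okada}. In classical
logic, proposition \ref{interp} is a variant of the three-valued interpolation
theorems of Blamey and Milne \cite{Blamey,Milne} (see also \cite{Blomet}), and
the use we make of it resembles Blamey's construction of a joint of two
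compatible formulas. Rewriting with logical laws inside a proposition, with an
interpolant in the middle of a derivation, is familiar from deep inference
\cite{Brunnler}, where law (4) below is a form of the switch rule.

\section{Asymmetric deduction modulo}

We fix a first-order language, without built-in equality. Constants count as
function symbols. Propositions are built from atomic ones with $\bot$,
$\wedge$, $\vee$, $\imp$, $\forall$ and $\exists$, up to renaming of bound
variables. We write $\neg A$ for $A \imp \bot$, $\top$ for $\neg\bot$ and
$A \Leftrightarrow B$ for $(A \imp B) \wedge (B \imp A)$.

A \emph{term rule} rewrites a term that is not a variable to a term. A
\emph{proposition rule} rewrites an atomic proposition to an arbitrary
proposition. A \emph{rewrite system} $\cR$ is any set of rules of these two
kinds. We write $\ra^1$ for the application of an instance of a rule at any
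position, $\ra^*$ for its reflexive-transitive closure and $\equiv$ for the
equivalence it generates.

By \emph{pure logic} we mean Gentzen's sequent calculus on multisets, with
shared contexts, weakening, contraction and cut. It is either classical or
intuitionistic, and in the latter case sequents have exactly one conclusion. We
treat the two cases together. \emph{Asymmetric deduction modulo $\cR$} adds the
two \emph{rewriting inferences}
$$\frac{\Gamma, B \vdash \Delta}{\Gamma, A \vdash \Delta}
\qquad\qquad
\frac{\Gamma \vdash B, \Delta}{\Gamma \vdash A, \Delta}
\qquad\qquad \mbox{if } A \ra^* B.$$
We say that $\cR$ \emph{has cut elimination} if every sequent provable modulo
$\cR$ has a cut free proof modulo $\cR$.

In \cite{Dowek}, rewriting appears in side conditions instead. This changes
neither provability nor cut free provability. Indeed, each rule there is a rule
of Gentzen combined with rewriting inferences. Conversely, a rewriting
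inference can be pushed upwards, renaming eigenvariables, until side conditions
or weakenings absorb it.

We shall need the usual translation of rules into axioms \cite{DHK}.

\begin{proposition}\label{axioms}
If $\Gamma \vdash \Delta$ is provable modulo $\cR \cup \cS$, then
$\Lambda, \Gamma \vdash \Delta$ is provable modulo $\cR$, for a finite set
$\Lambda$ of universal closures of propositions $A \Leftrightarrow B$, where
$A$ is atomic and $A \ra^1 B$ in $\cS$. If $\cS$ contains only proposition
rules, these pairs can be taken to be rules of $\cS$. Each element of $\Lambda$
has a cut free proof modulo $\cS$.
\end{proposition}

\begin{proof}
A step of $\cS$ replaces an atomic subproposition $A$ by a proposition $B$. It
is simulated by a cut, using the closure of $A \Leftrightarrow B$ and the
replacement of equivalents. For a proposition rule, this closure follows from
that of the rule itself. To prove it modulo $\cS$, apply the right rules,
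rewrite $A$ to $B$ and use the axiom rule. \qed
\end{proof}

\section{Logical reduction}

Let $\sim$ be the smallest equivalence relation on propositions that is
compatible with connectives and quantifiers and contains all instances of the
laws of figure \ref{laws}. In this figure, $A \leq B$ stands for the equation
$A \wedge B = A$. Likewise, we write $A \leq B$ for $A \wedge B \sim A$, which
is equivalent to $A \vee B \sim B$.

\begin{figure}
$$\begin{array}{ll}
(1) & \mbox{the laws of bounded distributive lattices for }
      \wedge, \vee, \bot, \top\\[3pt]
(2) & A \imp (B \wedge C) = (A \imp B) \wedge (A \imp C)\\
    & (A \vee B) \imp C = (A \imp C) \wedge (B \imp C)\\[3pt]
(3) & (A \wedge B) \imp C = A \imp (B \imp C) \qquad
      \top \imp C = C \qquad \bot \imp C = \top\\[3pt]
(4) & A \wedge (B \imp C) \leq (A \imp B) \imp C\\[3pt]
(5) & \forall x\,A \leq [t/x]A \qquad [t/x]A \leq \exists x\,A\\[3pt]
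(6) & \forall x\,(A \wedge B) = (\forall x\,A) \wedge (\forall x\,B) \qquad
      \exists x\,(A \vee B) = (\exists x\,A) \vee (\exists x\,B)\\[3pt]
(7) & \forall x\,C = C \qquad \exists x\,C = C \qquad
      \exists x\,(C \wedge A) = C \wedge \exists x\,A\\[3pt]
(8) & \forall x\,(C \imp A) = C \imp \forall x\,A \qquad
      \forall x\,(A \imp C) = (\exists x\,A) \imp C\\[3pt]
(9)~~ & \neg\neg A = A \qquad \mbox{(in the classical case only)}
\end{array}$$
\caption{The laws. In (7) and (8), $x$ is not free in $C$.}
\label{laws}
\end{figure}

\begin{definition}[Logical reduction]
The \emph{logical reduction} of $\cR$, written $\red$, is the smallest
reflexive and transitive relation that contains $\sim$, the relation $\ra^1$ on
propositions, and the replacement of a subproposition by the rule
$$(A \imp A) \ra \top \qquad \mbox{($A$ atomic).}$$
When $A \red B$, we call $B$ a \emph{logical reduct} of $A$. The system $\cR$
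is \emph{logically confluent} if $\red$ is confluent.
\end{definition}

This is ordinary rewriting on equivalence classes. The relation $\red$ is
compatible with connectives and quantifiers, and neither the laws nor the
additional rule depend on $\cR$.

\begin{example}\label{crabbe}
Consider the rule $A \ra B \wedge \neg A$, where $A$ and $B$ are proposition
symbols. By (4) and (3),
$$A \wedge \neg A \sim A \wedge \neg A \wedge ((A \imp A) \imp \bot)
\red A \wedge \neg A \wedge (\top \imp \bot) \sim \bot.$$
Thus $A \sim A \wedge A \red A \wedge B \wedge \neg A \red \bot$. In turn,
$A \red B \wedge \neg A \red B \wedge \neg\bot \sim B$. So $A$ has the two
logical reducts $B$ and $\bot$. This peak corresponds to the sequent
$B \vdash \bot$, which is provable but has no cut free proof.
\end{example}

To recognize when $A \leq B$, take two copies $P^\ell$ and $P^r$ of each
predicate symbol $P$. Let $A^\ell$ be obtained from $A$ by using $P^\ell$ at
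positive occurrences and $P^r$ at negative ones, and $A^r$ by doing the
opposite. For instance, $(A \imp B)^\ell = A^r \imp B^\ell$.

\begin{proposition}\label{polar}
We have $A \leq B$ if and only if $A^\ell \vdash B^\ell$ is provable in pure
logic.
\end{proposition}

\begin{proof}
Each law is a provable equivalence in which every letter occurs with a single
polarity. Hence both translations of an instance of a law are instances of this
law. It follows that $A \sim B$ implies the provability of
$A^\ell \Leftrightarrow B^\ell$ and $A^r \Leftrightarrow B^r$. This gives the
direct implication.

For the converse, note that by (2) implication is antitone in its first
argument and monotone in its second, so that $C \sim \top \imp C \leq D \imp C$.
By (6) the quantifiers are monotone. By (7), when $x$ is not free in $C$,
$C \leq E$ implies $C \leq \forall x\,E$ and $E \leq C$ implies
$\exists x\,E \leq C$.

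Consider first the intuitionistic case. By Gentzen's theorem,
$A^\ell \vdash B^\ell$ has a cut free proof with atomic axioms. Color red the
propositions that come from $A^\ell$ and blue those that come from $B^\ell$.
Red hypotheses and blue conclusions have the form $E^\ell$, while blue
hypotheses and red conclusions have the form $E^r$. So the two atoms of an
axiom have different colors. Now erase the superscripts. For a sequent of the
proof, let $C$ be its conclusion, $D$ the conjunction of the hypotheses that
have the color of $C$, and $G$ the conjunction of the others. We prove by
induction that
$$G \leq D \imp C.$$
At the root, this gives $A \leq \top \imp B \sim B$.
\begin{itemize}
\item For an axiom, $G \leq C \leq D \imp C$. For $\bot$-left, either
$G \sim \bot$, or $D \sim \bot$ and (3) applies.
\item The structural rules, $\wedge$-left, $\vee$-right, $\forall$-left and
$\exists$-right follow from (1), (5) and monotonicity.
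\item The rules $\wedge$-right, $\imp$-right and $\forall$-right follow from
(2), (3) and (8) respectively.
\item For $\vee$-left and $\exists$-left on a conjunct of $G$, we use
distributivity and (7). On a conjunct of $D$, we also use the second laws of
(2) and (8).
\item Consider $\imp$-left on $E \imp F$, and let $G$ and $D$ refer to the
remaining hypotheses. If $E \imp F$ has the color of $C$, the premises give
$G \leq D \imp E$ and $G \leq (D \wedge F) \imp C$. By (2), (3) and (4),
$$G \leq D \imp (E \wedge (F \imp C)) \leq (D \wedge (E \imp F)) \imp C.$$
Otherwise, they give $D \leq G \imp E$ and $G \wedge F \leq D \imp C$. By (4),
$G \wedge (E \imp F) \leq (G \imp E) \imp F \leq D \imp F$. As
$G \leq D \imp G$, we get
$$G \wedge (E \imp F) \leq D \imp (G \wedge F) \leq D \imp (D \imp C)
\sim D \imp C.$$
\end{itemize}

In the classical case, let $k$ be Kolmogorov's translation, which puts
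$\neg\neg$ in front of every subproposition. It preserves polarities, so
$k(A)^\ell \vdash k(B)^\ell$ is intuitionistically provable and
$k(A) \leq k(B)$. By (9), $k(A) \sim A$ and $k(B) \sim B$. \qed
\end{proof}

\section{From reductions to cut free proofs}\label{secalg}

We show that a logical reduction can be placed below a cut free proof without
creating a cut. Call a proof \emph{strict} if it is cut free, its axioms are on
atomic propositions, and each of its rewriting inferences applies one step to
an atomic proposition. We build an algebra from the strict proofs modulo $\cR$.

A \emph{context} is a pair of finite multisets of propositions, its hypotheses
and its conclusions. In the intuitionistic case we require that it have no
conclusion. Juxtaposition denotes the union of two contexts, or of a context
and a sequent. For a set $K$ of sequents, let
$$K^\perp = \{c \mid \mbox{for all $s \in K$, the sequent $cs$ has a strict
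proof}\}.$$
Sets of this form are called \emph{closed}. They are stable under arbitrary
intersections, so they form a complete lattice, whose least element we write
$0$. For closed $U$ and $V = K^\perp$, the set
$$U \imp V = \{c \mid cd \in V \mbox{ for all } d \in U\}
= \{ds \mid d \in U, s \in K\}^\perp$$
is closed. By weakening, $c \in V$ implies $cd \in V$, and by contraction,
$cc \in V$ implies $c \in V$. Hence, for closed $W$, we have
$W \cap U \subseteq V$ if and only if $W \subseteq U \imp V$. So the closed
sets form a complete Heyting algebra. In the classical case, contexts and
sequents are the same objects, $U \imp 0 = U^\perp$ and $U^{\perp\perp} = U$,
so this algebra is Boolean.

Let $\lo{A}$ be the least closed set containing the context made of the single
hypothesis $A$, and let $\hi{A} = \{\vdash A\}^\perp$. We have $\lo{\bot} = 0$
and, with $t$ ranging over all terms,
$$\begin{array}{rclcrcl}
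\lo{A \wedge B} &\subseteq& \lo{A} \cap \lo{B} &\qquad&
\hi{A} \cap \hi{B} &\subseteq& \hi{A \wedge B}\\
\lo{A \vee B} &\subseteq& \lo{A} \vee \lo{B} &&
\hi{A} \vee \hi{B} &\subseteq& \hi{A \vee B}\\
\lo{A \imp B} &\subseteq& \hi{A} \imp \lo{B} &&
\lo{A} \imp \hi{B} &\subseteq& \hi{A \imp B}\\
\lo{\forall x\,A} &\subseteq& \bigcap_t \lo{[t/x]A} &&
\bigcap_t \hi{[t/x]A} &\subseteq& \hi{\forall x\,A}\\
\lo{\exists x\,A} &\subseteq& \bigvee_t \lo{[t/x]A} &&
\bigvee_t \hi{[t/x]A} &\subseteq& \hi{\exists x\,A}.
\end{array}$$
Each inclusion is the corresponding left or right rule, up to weakening. For
instance, let $d \in \hi{A}$ and let $s$ be a sequent that has a strict proof
once the hypothesis $B$ is added. By $\imp$-left, $ds$ has a strict proof once
the hypothesis $A \imp B$ is added, which is the third inclusion on the left.
For $\exists$-left and $\forall$-right, take for $t$ a fresh variable.

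Consider the structure, valued in this algebra, whose domain is the set of
terms, where function symbols act syntactically, and where $P^\ell(\bar t)$ has
value $\lo{P(\bar t)}$ and $P^r(\bar t)$ has value $\hi{P(\bar t)}$. Write
$\val{F}$ for the value of $F$ when each variable denotes itself. Assignments
are substitutions, and the value of $F$ under $\theta$ is $\val{\theta F}$. For
atomic $A$, the axiom rule gives $\lo{A} \subseteq \hi{A}$. With the inclusions
above, an induction on the number of connectives and quantifiers of $A$ yields
\begin{equation}
\lo{A} \subseteq \val{A^\ell} \subseteq \val{A^r} \subseteq \hi{A}.
\tag{$*$}
\end{equation}
We say that $\Gamma \vdash \Delta$ is \emph{valid} if, for every substitution
$\theta$,
$$\textstyle\bigcap_{A \in \Gamma} \val{\theta A^\ell} \subseteq
\bigvee_{B \in \Delta} \val{\theta B^r}.$$

\begin{proposition}\label{sound}
A sequent has a cut free proof if and only if it is valid, if and only if it
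has a strict proof. Moreover, if replacing the propositions of a sequent by
logical reducts gives a sequent with a cut free proof, then the original
sequent has a cut free proof.
\end{proposition}

\begin{proof}
We first show that $A \red B$ implies, for all $\theta$,
$$\val{\theta A^\ell} \subseteq \val{\theta B^\ell}
\qquad \mbox{and} \qquad
\val{\theta B^r} \subseteq \val{\theta A^r}.$$
This relation between $A$ and $B$ is reflexive, transitive and compatible with
connectives and quantifiers. So there are three cases to check, and each is
stable under substitution. If $A \sim B$, the values are equal, by proposition
\ref{polar} and the soundness of pure logic. If $A$ is atomic and $A \ra^1 B$,
the rewriting inferences and $(*)$ give
$$\val{A^\ell} = \lo{A} \subseteq \lo{B} \subseteq \val{B^\ell}
\qquad \mbox{and} \qquad
\val{B^r} \subseteq \hi{B} \subseteq \hi{A} = \val{A^r}.$$
For a step from $C \imp C$ to $\top$, the first inclusion is trivial. The
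second holds because $\val{(C \imp C)^r} = \val{C^\ell} \imp \val{C^r}$ is the
greatest element, by $(*)$.

Thus a sequent is valid as soon as it becomes valid when its propositions are
replaced by logical reducts. In particular, the rewriting inferences preserve
validity. The structural and logical rules also do, because the translation of
$\Gamma \vdash \Delta$ to $\Gamma^\ell \vdash \Delta^r$ maps each of them to
the same rule of pure logic. Axioms are valid by $(*)$. Hence sequents with a
cut free proof are valid.

If $\Gamma \vdash \Delta$ is valid then, by $(*)$, the context with hypotheses
$\Gamma$ belongs to
$$\textstyle\bigcap_{A \in \Gamma} \lo{A} \subseteq
\bigvee_{B \in \Delta} \hi{B} \subseteq \{\vdash \Delta\}^\perp,$$
so the sequent has a strict proof. As strict proofs are cut free, the three
conditions are equivalent, and the last claim follows. \qed
\end{proof}

\section{From cut free proofs to reductions}

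The converse takes two steps. The first, in the manner of Herbrand's theorem,
moves all the rewriting done in a cut free proof to its root. We state it in a
form that will also serve in section \ref{secmod}.

Let $\cR$ and $\cS$ be two rewrite systems. Consider a cut free derivation,
whose leaves may be arbitrary sequents. Declare each proposition of its root
\emph{active} or \emph{passive}, and let every proposition above inherit the
status of the one it comes from. Call a sequent of the derivation \emph{good}
if its active propositions can be replaced by logical reducts for $\cR$ so that
the result is provable modulo $\cS$, possibly with cuts.

\begin{proposition}\label{lift}
Assume that the rewriting inferences of the derivation use $\cR$ on active
propositions and $\cS$ on passive ones. If all leaves are good, then the root
is good.
\end{proposition}

\begin{proof}
If $A \red A'$ and $A \red A''$ then, by idempotence, $A' \wedge A''$ and
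$A' \vee A''$ are logical reducts of $A$. If $x$ is not free in $A$ then, by
(7), so are $\forall x\,A'$ and $\exists x\,A'$.

Consider an inference whose premises are good. When an active side proposition
has received two reducts in two premises, we replace both by their conjunction
if it is a hypothesis, and by their disjunction if it is a conclusion. When the
inference has an eigenvariable $x$, we prefix the reducts of the active side
propositions with $\forall x$ on the left and $\exists x$ on the right. The
premises remain provable modulo $\cS$. Their side propositions now agree and do
not contain the eigenvariable free.

If the principal proposition is passive, we apply the same inference. If it is
active, there are four cases.
\begin{itemize}
\item For a weakening, the rule of a connective, $\forall$-right or
$\exists$-left, we apply the same rule. By compatibility, the new principal
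proposition is a logical reduct of the old one.
\item For a contraction, we take the conjunction of the two reducts on the
left, and their disjunction on the right.
\item For $\forall$-left, let $A'$ be the reduct of $[t/x]A$. By (5),
$\forall x\,A \red (\forall x\,A) \wedge A'$, and we take this reduct. For
$\exists$-right, we take $(\exists x\,A) \vee A'$.
\item For a rewriting inference with $A \ra^* B$, the reduct of $B$ is a
logical reduct of $A$. \qed
\end{itemize}
\end{proof}

The second step deals with pure logic. It uses Lyndon's interpolation theorem
\cite{Lyndon}, which holds in classical and intuitionistic logic
\cite[section 4.4]{TS}: if $F \vdash G$ is provable, there is a proposition $H$
such that $F \vdash H$ and $H \vdash G$ are provable, and every predicate
symbol that occurs positively (resp.\ negatively) in $H$ occurs positively
(resp.\ negatively) in both $F$ and $G$. We need no constraint on the function
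symbols or the variables of $H$.

\begin{proposition}\label{interp}
If $U \vdash V$ is provable in pure logic, there is a proposition $Z$ such that
$U \red U \wedge Z$ and $V \red V \vee Z$.
\end{proposition}

\begin{proof}
Let $P$ range over the predicate symbols of $U$ and $V$, and let $I$ be the
conjunction of the propositions $\forall \bar x\,(P(\bar x) \imp P(\bar x))$.
We have $I \red \top$.

Besides $P^\ell$ and $P^r$, take four new copies $P^a$, $P^b$, $P^c$, $P^d$ of
each $P$. For two superscripts $p$ and $q$, write $p \sqsubseteq q$ for the
conjunction of the propositions
$\forall \bar x\,(P^p(\bar x) \imp P^q(\bar x))$. Write $U[p,q]$ for $U$ with
$P^p$ at positive occurrences and $P^q$ at negative ones. Thus $U^\ell$ is
$U[\ell,r]$, $I^r$ is $\ell \sqsubseteq r$ and $I^\ell$ is
$r \sqsubseteq \ell$. Let
\begin{align*}
F &= U[a,b] \wedge (a \sqsubseteq b) \wedge (a \sqsubseteq \ell)
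     \wedge (r \sqsubseteq b),\\
G &= ((d \sqsubseteq c) \wedge (\ell \sqsubseteq c)
     \wedge (d \sqsubseteq r)) \imp V[c,d].
\end{align*}
The sequent $F \vdash G$ is provable. Indeed, let $P^e(\bar x)$ abbreviate
$P^a(\bar x) \vee P^d(\bar x)$. The six inclusions imply
$a \sqsubseteq e \sqsubseteq b$ and $d \sqsubseteq e \sqsubseteq c$. So
$U[a,b]$ implies $U[e,e]$ by monotonicity, hence $V[e,e]$ by substitution in
the proof of $U \vdash V$, hence $V[c,d]$ by monotonicity.

Only symbols $P^\ell$ and $P^r$ are common to $F$ and $G$. In $F$, the former
occur only positively and the latter only negatively. So a Lyndon interpolant
has the form $Z^\ell$, for a proposition $Z$ of the original language. In the
proofs of $F \vdash Z^\ell$ and $Z^\ell \vdash G$, replace $a$ and $c$ by
$\ell$, and $b$ and $d$ by $r$. We obtain proofs of
$$U^\ell \vdash I^r \imp Z^\ell \qquad \mbox{and} \qquad
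I^\ell \wedge Z^\ell \vdash V^\ell.$$
By proposition \ref{polar}, $U \leq I \imp Z$ and $I \wedge Z \leq V$.
Therefore $U \sim U \wedge (I \imp Z) \red U \wedge Z$ and
$V \sim V \vee (I \wedge Z) \red V \vee Z$. \qed
\end{proof}

\section{Cut elimination modulo an arbitrary rewrite system}

We can now describe the valleys and the conversions of logical reduction, for
any rewrite system $\cR$.

\begin{proposition}\label{valley}
Two propositions $A$ and $B$ have a common logical reduct if and only if
$A \vdash B$ and $B \vdash A$ have cut free proofs modulo $\cR$.
\end{proposition}

\begin{proof}
If $Z$ is a common logical reduct, apply proposition \ref{sound} to the axiom
$Z \vdash Z$.

Conversely, the two proofs and the axioms $A \vdash A$ and $B \vdash B$ give a
cut free proof of $A \vee B \vdash A \wedge B$. Apply proposition \ref{lift},
with both propositions active and $\cS$ empty. The leaves are provable in pure
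logic, hence good. We get $A \vee B \red U$ and $A \wedge B \red V$, with
$U \vdash V$ provable in pure logic. By proposition \ref{interp}, there is a
$Z$ such that $A \vee B \red U \wedge Z$ and $A \wedge B \red V \vee Z$. Using
the lattice laws,
$$A \sim (A \wedge (A \vee B)) \vee ((A \wedge B) \wedge Z)
\red (A \wedge U \wedge Z) \vee ((V \vee Z) \wedge Z) \sim Z.$$
In the same way, $B \red Z$. \qed
\end{proof}

Write $\approx$ for the equivalence relation generated by $\red$.

\begin{proposition}\label{conversion}
We have $A \approx B$ if and only if $A \vdash B$ and $B \vdash A$ are provable
modulo $\cR$.
\end{proposition}

\begin{proof}
The direct implication follows from proposition \ref{valley} and the cut rule.
Conversely, by proposition \ref{axioms}, there is a conjunction $L$ of axioms
such that $L, A \vdash B$ and $L, B \vdash A$ are provable in pure logic and
$\vdash L$ has a cut free proof modulo $\cR$. By proposition \ref{valley},
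$L \approx \top$. The propositions $L \wedge A$ and $L \wedge B$ are equivalent
in pure logic, so Gentzen's theorem and proposition \ref{valley} give
$L \wedge A \approx L \wedge B$. Hence
$A \sim \top \wedge A \approx L \wedge A \approx L \wedge B \approx
\top \wedge B \sim B$. \qed
\end{proof}

\begin{proposition}[Main proposition]\label{main}
Let $\cR$ be any set of term rules and proposition rules. In classical logic,
as well as in intuitionistic logic, $\cR$ has cut elimination if and only if it
is logically confluent.
\end{proposition}

\begin{proof}
Suppose that $\cR$ has cut elimination, and let $A$ and $B$ be logical reducts
of the same proposition. By proposition \ref{conversion}, $A \vdash B$ and
$B \vdash A$ are provable. They have cut free proofs, so proposition
\ref{valley} provides a common logical reduct.

Suppose now that $\red$ is confluent, and let $\Gamma \vdash \Delta$ be
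provable. Let $A = \bigwedge \Gamma$ and $B = A \wedge \bigvee \Delta$. By
proposition \ref{conversion}, $A \approx B$, so $A$ and $B$ have a common
logical reduct. By propositions \ref{valley} and \ref{sound}, the sequent
$A \vdash B$ is valid. Then $\Gamma \vdash \Delta$ is valid too, and it has a
cut free proof. \qed
\end{proof}

\begin{remark}
The rule $(A \imp A) \ra \top$ cannot be omitted. Take the classical case and
the rule $P \ra \neg P$, modulo which $\vdash \bot$ is provable, but not
without cuts. Each step can be undone, since $\neg P \ra^1 \neg\neg P \sim P$.
So this system is confluent modulo the laws alone.

Nor can the rule be turned into an equation. By proposition \ref{conversion}
for the empty system, we would then be rewriting modulo equivalence in pure
logic. Any step from $A$ to $B$ could be undone, by passing from $B$ to
$B \wedge (A \Leftrightarrow A)$, $B \wedge (A \Leftrightarrow B)$,
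$A \wedge (A \Leftrightarrow B)$, $A \wedge (B \Leftrightarrow B)$ and $A$.
Every system would be confluent.
\end{remark}

\section{Cut elimination modulo a term rewrite system}

From now on, we assume that the language contains a unary predicate symbol $Q$
that occurs in none of the rules considered. The next proposition shows that,
on term rewrite systems, proposition \ref{main} is the theorem of \cite{Dowek}.
We give a proof because we also need the intuitionistic case.

\begin{proposition}\label{terms}
If a rewrite system has cut elimination, its term rules form a confluent
system. A system made of term rules only is logically confluent if and only if
it is confluent.
\end{proposition}

\begin{proof}
If $t \equiv u$, then $Q(t) \vdash Q(u)$ is provable. A cut free proof of this
sequent contains only reducts of $Q(t)$ on the left and reducts of $Q(u)$ on
the right. Any of its leaves gives a common reduct of $t$ and $u$.

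By proposition \ref{main}, it remains to show that a confluent term rewrite
system has cut elimination. In the algebra of section \ref{secalg}, give each
atomic proposition $A$ of the original language the value
$e(A) = \bigvee_{B \equiv A} \lo{B}$. When $B \equiv A$, confluence gives a
strict proof of $B \vdash A$. So $\lo{A} \subseteq e(A) \subseteq \hi{A}$.
Extending $e$ to all propositions, we get
$\val{A^\ell} \subseteq e(A) \subseteq \val{A^r}$ by induction. Convertible
propositions have the same value under $e$, so all inferences, including the
cut, are sound for $e$. Hence provable sequents are valid, and proposition
\ref{sound} applies. \qed
\end{proof}

\section{Cut elimination modulo a union of rewrite systems}\label{secmod}

Logical reductions for two systems compose into a logical reduction for their
union. This allows us to eliminate cuts for one system after the other. As
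before, cut elimination always refers to all the sequents of the fixed
language. We begin with two systems that have the same term rules.

\begin{proposition}\label{hier}
Let $\cT$ be a set of term rules, and $\cR_1$ and $\cR_2$ two sets of
proposition rules. Assume that no predicate symbol heading a left-hand side of
$\cR_1$ occurs in $\cR_2$. If $\cT \cup \cR_1$ and $\cT \cup \cR_2$ have cut
elimination, then so does $\cT \cup \cR_1 \cup \cR_2$.
\end{proposition}

\begin{proof}
Let $\Gamma \vdash \Delta$ be provable modulo the union. By proposition
\ref{axioms}, $\Lambda, \Gamma \vdash \Delta$ is provable modulo
$\cT \cup \cR_1$, where $\Lambda$ consists of axioms for rules of $\cR_2$. Take
a strict proof, and declare $\Lambda$ passive and $\Gamma$ and $\Delta$ active.
No rule of $\cR_1$ applies to a passive proposition. By proposition \ref{lift},
there are logical reducts $\Gamma'$ and $\Delta'$ of $\Gamma$ and $\Delta$, for
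$\cT \cup \cR_1$, such that $\Lambda, \Gamma' \vdash \Delta'$ is provable
modulo $\cT$. Then $\Gamma' \vdash \Delta'$ is provable modulo
$\cT \cup \cR_2$, so it has a cut free proof modulo this system. We conclude
with proposition \ref{sound}, applied to the union. \qed
\end{proof}

To combine different term rules, we assume in the rest of this section that
\emph{term rules introduce no variables}: each variable of a right-hand side
occurs in the left-hand side. Toyama's theorem \cite{Toyama} then states that
the union of two term rewrite systems with no common function symbol is
confluent if and only if both are. The next proposition adapts the
decomposition of terms used in the proofs of this theorem
\cite{KMTV,Jouannaud}.

\begin{proposition}\label{clean}
Let $\cF$ be a set of function symbols, $\cT_1$ a term rewrite system using
only symbols of $\cF$, and $\cT_2$ one using none of them. Assume that
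$\cT_1 \cup \cT_2$ is confluent. On any finite set of terms closed under
subterms, there is a map $\varphi$ such that
\begin{enumerate}
\item $t \ra^* \varphi(t)$ in $\cT_1 \cup \cT_2$,
\item $\varphi(f(t_1,\ldots,t_n)) = f(\varphi(t_1),\ldots,\varphi(t_n))$ for
$f \in \cF$,
\item if $t \equiv u$ in $\cT_1 \cup \cT_2$, then
$\varphi(t) \equiv \varphi(u)$ in $\cT_1$.
\end{enumerate}
\end{proposition}

\begin{proof}
Rewriting refers to the union unless we say otherwise. Call a term \emph{alien}
if none of its reducts, itself included, has its head symbol in $\cF$. Call it
\emph{stable} if it is built from aliens with zero or more symbols of $\cF$.
This decomposition is unique.

Every term has a stable reduct. To see this, define the rank of a term as the
largest number, along a branch, of maximal blocks of consecutive function
symbols outside $\cF$. Rewriting does not increase the rank. We use induction
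on the rank and then on the size. If the head symbol is in $\cF$, we reduce the
arguments. If the term is alien, there is nothing to do. Otherwise, take a
reduction to a term with head in $\cF$, and consider its first step that
produces such a head. This step applies, at the root, a rule of $\cT_2$ whose
right-hand side is a variable. It removes the top block, so the rank decreases
and the induction hypothesis applies.

Choose a distinct variable for each conversion class. For a stable term $t$,
let $t^\flat$ be obtained by replacing each alien of its decomposition by the
variable of its class. Suppose $t \ra^1 t'$. If the step is inside an alien,
then $t'$ is stable and $t'^\flat = t^\flat$. Otherwise it uses a rule of
$\cT_1$, and the function symbols of the left-hand side are matched above the
aliens. Then $t'$ is stable and $t^\flat \ra^1 t'^\flat$ in $\cT_1$. By
confluence, two convertible stable terms $t$ and $u$ therefore satisfy
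$t^\flat \equiv u^\flat$ in $\cT_1$.

On the given finite set, define $\psi$ so that it commutes with the symbols of
$\cF$ and maps every term whose head is not in $\cF$ to one of its stable
reducts. Finitely many aliens occur in the decompositions of the terms
$\psi(t)$. By confluence, those of one class have a common reduct. Let $\tau$
substitute this reduct for the variable of the class, and let
$\varphi(t) = \tau(\psi(t)^\flat)$. Then $t \ra^* \psi(t) \ra^* \varphi(t)$.
The second property holds by construction, and the third because conversion in
$\cT_1$ is stable under substitution. \qed
\end{proof}

\begin{proposition}\label{relative}
Let $\cS$ be a rewrite system that has cut elimination, and $\cT$ a term
rewrite system that shares no function symbol with $\cS$. Assume that $Q$ does
not occur in $\cS$ and that term rules introduce no variables. Then
$\cS \cup \cT$ has cut elimination if and only if $\cT$ is confluent.
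\end{proposition}

\begin{proof}
Let $\cT_1$ be the set of term rules of $\cS$, and $\cF$ the set of function
symbols of $\cS$. If $\cS \cup \cT$ has cut elimination, then $\cT_1 \cup \cT$
is confluent by proposition \ref{terms}, and so is $\cT$ by Toyama's theorem.

Assume that $\cT$ is confluent. By the same two results, $\cT_1 \cup \cT$ is
confluent, and so it has cut elimination. Let $\Gamma \vdash \Delta$ be
provable modulo $\cS \cup \cT$. By propositions \ref{axioms} and \ref{sound},
$\Lambda, \Gamma \vdash \Delta$ has a strict proof modulo $\cT_1 \cup \cT$,
where $\Lambda$ consists of axioms for proposition rules of $\cS$. Declare
$\Lambda$ passive and $\Gamma$ and $\Delta$ active.

Rename the eigenvariables so that none is free anywhere below its inference.
The rewriting inferences only turn atoms into atoms. We delete them, keeping
the unreduced atom in the part of the proof above. This gives a derivation in
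pure logic. Each of its leaves is an instance of $\bot$-left, or contains a
hypothesis $P(t_1,\ldots,t_n)$ and a conclusion $P(u_1,\ldots,u_n)$ with
$t_i \equiv u_i$ in $\cT_1 \cup \cT$. Apply proposition \ref{clean} to the
subterms of these terms, of the terms used in quantifier inferences and of the
eigenvariables.

Every passive proposition has the form $\sigma B$, where $B$ is a
subproposition of an element of $\Lambda$ and $\sigma$ records the terms and
eigenvariables substituted by the quantifier inferences below. Replace it by
$\sigma' B$, where $\sigma'(x) = \varphi(\sigma x)$. Since
$t \ra^* \varphi(t)$, the map $\varphi$ fixes variables and introduces none. So
the eigenvariable conditions still hold, and we again have a derivation of
$\Lambda, \Gamma \vdash \Delta$, in which a passive quantifier formerly
instantiated with $t$ is instantiated with $\varphi(t)$.

Consider the two atoms of a leaf. If $P(t_1,\ldots,t_n)$ is passive, it has
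become $P(\varphi(t_1),\ldots,\varphi(t_n))$, because all function symbols of
$\Lambda$ are in $\cF$. If it is active, it rewrites to this proposition in
$\cT_1 \cup \cT$. The same holds for $P(u_1,\ldots,u_n)$, and
$\varphi(t_i) \equiv \varphi(u_i)$ in $\cT_1$. So all leaves are good, for
logical reduction in $\cT_1 \cup \cT$ and provability modulo $\cS$.

By proposition \ref{lift}, $\Gamma$ and $\Delta$ have logical reducts $\Gamma'$
and $\Delta'$ such that $\Lambda, \Gamma' \vdash \Delta'$ is provable modulo
$\cS$. Then $\Gamma' \vdash \Delta'$ is provable modulo $\cS$, and it has a cut
free proof. We conclude with proposition \ref{sound}, applied to
$\cS \cup \cT$. \qed
\end{proof}

\begin{corollary}[Modularity of cut elimination]
Let $\cS_1$ and $\cS_2$ be rewrite systems that have cut elimination, in which
$Q$ does not occur and term rules introduce no variables. Assume that they
share no function symbol, and that no predicate symbol heading a left-hand side
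of $\cS_1$ occurs in $\cS_2$. Then $\cS_1 \cup \cS_2$ has cut elimination.
\end{corollary}

\begin{proof}
Let $\cT_i$ be the set of term rules of $\cS_i$. It is confluent by proposition
\ref{terms}. By proposition \ref{relative}, $\cS_1 \cup \cT_2$ and
$\cS_2 \cup \cT_1$ have cut elimination. These systems have the same term
rules, and proposition \ref{hier} applies. \qed
\end{proof}

\begin{remark}
Neither condition on shared symbols can be dropped. Each of the rules
$A \ra \neg B$ and $B \ra A$ has cut elimination: unfold the defined symbol and
apply Gentzen's theorem. Their union proves $\vdash \bot$, which has no cut
free proof. Each of the term rules $a \ra b$ and $a \ra c$ is confluent, and
their union is not.
\end{remark}

\section*{Conclusion}

Cut elimination modulo any rewrite system is the confluence of one relation on
propositions. The peaks that ordinary confluence misses appear once the rules
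are allowed to overlap with the identity axiom, modulo the laws that respect
polarities. Under the hypotheses of section \ref{secmod}, cut elimination also
shares with confluence its stability under disjoint unions.

These results concern the existence of cut free proofs. They do not assert the
termination of a proof reduction algorithm, a stronger property already for
term rules \cite{Dowek}. Nor do they give a decision procedure, since cut
elimination is undecidable \cite{BK}.

\end{document}
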